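# The Price of Reactance Errors in Distributed Feedback Voltage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much optimality feedback voltage control loses when every line reactance is known only within a factor $e^{\pm\varepsilon}$. We consider linearized radial networks with at most $n$ buses, known topology, strictly feasible hard limits and separable quadratic costs. (i) For the controller OptDist-VC of Qu and Li, the worst-case ratio of the cost at a fixed point to the optimal cost is exactly $\cosh^2(\lfloor n/2\rfloor\varepsilon)$. It falls to $\cosh^2\varepsilon$ when all binding voltage limits lie on the same side. (ii) Among deterministic controllers that must settle whenever the load settles, the best possible ratio is $1+\Theta(\min\{\varepsilon^2n^2,\varepsilon n\})$ for $n\ge3$ and $\varepsilon\le1$. The lower bound covers centralized and adaptive controllers, and it is matched by a controller that communicates only along the lines.

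## Nomenclature

### A. Parameters

- $n$, $\varepsilon$: number of buses other than the substation; bound on the logarithmic reactance error.
- $X$, $\hat X$, $\mathcal U$: true sensitivity matrix; its model; set of possible true matrices.
- $Q$, $V$: boxes of admissible injections and squared voltages.
- $w$: voltage profile in the absence of control, called the load.

### B. Variables and Functions

- $q$, $v$: reactive power injections and squared voltages.
- $\xi$, $\lambda$: multipliers of the capacity limits and of the voltage limits.
- $f$, $q^*$: total cost and optimal injection.

### C. Notations

- $N_Q(q)$: normal cone of $Q$ at $q$.
- $X_{S,T}$: submatrix with rows $S$ and columns $T$.
- $\|\cdot\|$, $\|\cdot\|_F$: Euclidean or spectral norm; Frobenius norm.

## I. Introduction

Feedback voltage controllers use measurements in place of load data, but they still need the sensitivity of voltages to injections [1]–[4]. The controller OptDist-VC of Qu and Li [1] is a leading example. It communicates only between neighbors, never exceeds the reactive power limits, and converges to the cheapest injection that meets the voltage limits. The proof assumes exact reactances. A simulation in [1] with 20% parameter errors still shows good voltage regulation, which invites the question of whether optimality is equally robust.

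Existing work gives partial answers. Ortmann et al. [5] used a crude sensitivity matrix on a feeder with three inverters and measured a cost within 12% of the optimum. The closest theory is that of Colombino, Simpson-Porco and Bernstein [6]. They describe the equilibria of feedback optimization with an inexact Jacobian and bound their distance from a true KKT point. Their bound concerns penalized output constraints and requires strong monotonicity of the mismatched operator. Other controllers learn the model. Yeh et al. [7] bound the number of voltage violations during learning, and Domínguez-García et al. [8] prove convergence to an optimum when the sensitivity estimates are unbiased. We know of no earlier sharp bound on the cost of reactance errors under hard limits, and no lower bound on that cost for general controllers.

*Our Contribution:* For linearized radial networks with separable quadratic costs, we show that the guarantee of [1] has no extension to inexact reactances that is uniform in the network size. We first compute the exact worst case for the fixed points of OptDist-VC, which is exponential in $\varepsilon n$. We then prove that a ratio linear in $\varepsilon n$ is unavoidable for deterministic controllers that settle under all convergent loads, when $\varepsilon\le1$. Finally, we construct a controller that attains this order.

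Several ingredients are classical. We use the all minors matrix tree theorem [9], conformal decomposition [10] and Kantorovich's inequality. The lower bound builds on the closed-loop identifiability obstacle of adaptive control [11]. Our controller estimates sensitivities by experiment, as in real-time optimization [12], and sizes its probes by the residual, as in Steffensen's method.

## II. Preliminaries: Power Flow Model and Problem Formulation

### A. Linearized model with uncertain reactances

The network is a tree on buses $0,1,\dots,n$, rooted at the substation $0$. Each line carries the index of its downstream bus. Let $A_{\ell i}=1$ if line $\ell$ lies on the path from $0$ to $i$, and $A_{\ell i}=0$ otherwise. The linearized branch flow model [13] is
$$v=Xq+w,\qquad X=A^T\operatorname{diag}(x)A,$$
where $x_\ell>0$ is twice the reactance of line $\ell$. The matrix $X^{-1}$ is the Laplacian with weights $1/x_\ell$ and with bus $0$ deleted.

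The controller knows the tree and estimates $\hat x_\ell$, which define $\hat X$. The true matrix belongs to the compact set $\mathcal U$ given by $|\ln(x_\ell/\hat x_\ell)|\le\varepsilon$ for all $\ell$, where $\varepsilon>0$.

### B. Problem formulation

Let $Q=\prod_i[\underline q_i,\bar q_i]$ and $V=\prod_i[\underline v_i,\bar v_i]$ be bounded boxes with nonempty interiors. The optimal injection $q^*$ solves
$$\min_{q\in Q}\ f(q)=\sum_i f_i(q_i)\quad\text{s.t.}\quad Xq+w\in V.$$

**Assumption 1.** (i) $f_i(q_i)=\frac12h_iq_i^2$ with $h_i>0$. We write $H=\operatorname{diag}(h)$. (ii) The pair $(X,w)$ is *strictly feasible*: some $q\in Q$ puts $Xq+w$ in the interior of $V$.

These are the costs of [1, Remark 2], with the optional loss term of [1] set to zero.

A *design* consists of the tree, $\hat x$, $\varepsilon$, the limits and the costs. A *controller* is any deterministic rule that knows the design and chooses $q(t+1)$ from the measurements $v(s)=Xq(s)+w(s)$, $s\le t$. It may vary with time and have unlimited memory. We keep the first three requirements of [1] and relax the fourth.

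**Requirement 1: Information.** Each bus uses its own measurements and messages from its neighbors.

**Requirement 2: Asymptotic voltage constraint.** $v(t)$ converges to a point of $V$.

**Requirement 3: Hard capacity constraint.** $q(t)\in Q$ for all $t$.

**Requirement 4: Approximate optimality.** $\lim_t f(q(t))\le\rho f(q^*)$.

A controller *guarantees* $\rho$ if it meets these requirements for every $X\in\mathcal U$ and every load sequence $w(t)\to w$ with $(X,w)$ strictly feasible. Requirement 2 then makes $q(t)$ converge. Let $\rho^*(n,\varepsilon)$ be the infimum of all $\rho$ such that every design with at most $n$ buses has a controller that guarantees $\rho$.

### C. OptDist-VC with an inexact model

With the model $\hat X$, the updates of [1] are
$$\begin{aligned}
\hat q^+&=\hat q-\alpha\big\{\bar\lambda-\underline\lambda+\hat X^{-1}[H\hat q+\mathrm{ST}(\xi+c\hat q)]\big\},&
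\bar\lambda^+&=[\bar\lambda+\gamma(v-\bar v)]^+,\\
\xi^+&=\xi+\tfrac\beta c[\mathrm{ST}(\xi+c\hat q)-\xi],&
\underline\lambda^+&=[\underline\lambda+\gamma(\underline v-v)]^+.
\end{aligned}$$
Here $\alpha,\beta,\gamma,c>0$, $\mathrm{ST}(y)$ is $y$ minus its projection onto $cQ$, and the injection $q$ is the projection of $\hat q$ onto $Q$.

For a sensitivity matrix $\tilde X$ of the tree and a positive diagonal matrix $G$, let $\mathcal T(\tilde X,G)$ be the set of $(q,v)\in Q\times V$ such that
$$Gq+\xi+\tilde X\lambda=0\quad\text{for some }\xi\in N_Q(q),\ \lambda\in N_V(v).\tag{1}$$
This is the analogue, for hard limits, of the online approximate solutions of [6].

**Proposition 1.** *A vector $q$ is the injection at a fixed point of OptDist-VC if and only if $(q,Xq+w)\in\mathcal T(\hat X,H)$.*

Indeed, $\xi^+=\xi$ says that $\hat q=q\in Q$ and $\xi\in N_Q(q)$. The voltage multipliers are fixed exactly when $v\in V$ and they are the positive and negative parts of some $\lambda\in N_V(v)$. The equation $\hat q^+=\hat q$ is then (1).

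## III. Main Results and a Matching Controller

### A. The price of reactance errors

**Theorem 2.** *Under Assumption 1, let $X\in\mathcal U$, and let $q$ be the injection at a fixed point of OptDist-VC at which $m$ voltage limits bind.*

*(a) We have*
$$f(q)\le\cosh^2\!\big(\varepsilon\min\{m,\lfloor n/2\rfloor\}\big)\,f(q^*).$$
*If the binding limits are all lower limits or all upper limits, then $f(q)\le\cosh^2(\varepsilon)f(q^*)$.*

*(b) For every $m\ge1$ and $n=2m$, the ratio $f(q)/f(q^*)$ can be arbitrarily close to $\cosh^2(m\varepsilon)$. This occurs on a line feeder. It also occurs on a feeder with laterals at which all but one of the binding limits lie on the same side.*

*(c) On a line feeder with $n=2m$ buses, identical costs and all $x_\ell,\hat x_\ell\in\{e^{\pm\varepsilon/2}\}$, the ratio can be at least*
$$\Big(\frac{\sinh m\varepsilon}{(m+\frac14)\sinh\varepsilon}\Big)^2.$$

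The injection at a fixed point is unique by Lemma 7 below. No choice of step sizes or initial state can therefore lead to a better fixed point. The next result limits what any redesign can achieve.

**Theorem 3.** *For $n\ge3$,*
$$\rho^*(n,\varepsilon)\ \ge\ \max\Big\{1+\frac{\varepsilon^2n^2}{16+\varepsilon^2n^2},\ \ \frac n4\tanh\varepsilon-\frac18\Big\}.$$
*The bound holds already for line feeders, and also without Requirement 1.*

### B. The controller MinMax-VC

Feeders that meet only at the substation are decoupled and can be controlled separately, so we describe a single feeder.

Put $L=\lceil1/(16\varepsilon)\rceil$. Repeatedly cut off a subtree of height exactly $L-1$, and keep what remains as a last piece. This partitions the buses into $M\le1+16\varepsilon n$ *clusters*, each of diameter at most $2(L-1)\le1/(8\varepsilon)$. Define
$$F_C(q)=\sum_{i\in C}f_i(q_i),\qquad F(q)=\max_CF_C(q),\qquad \eta=\frac{e^{-8\varepsilon n}}{2(M+1)}.$$
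For a probability vector $\pi$ on the clusters, let $G_\pi$ be diagonal with entry $(\eta+\pi_C)h_i$ at $i\in C$. Call $q$ *balanced* for $\pi$ if $\sum_C\pi_CF_C(q)\ge(1-\eta)F(q)$.

The controller works in epochs. One bus computes, and measurements and commands are relayed along the lines while the injections are held. It stores a set point $q^j\in Q$ and a pair $\theta_j=(\tilde X_j,G_{\pi_j})$. Initially $\tilde X_0=\hat X$ and $\pi_0$ is uniform.

**Step 1 (Measuring):** Inject $q^j$ and measure $v^j$. Let $a_j$ be the distance from $(q^j,v^j)$ to $\mathcal T(\theta_j)$. If $q^j$ is not balanced for $\pi_j$, *flag* the epoch and add $\|q^j\|$ to $a_j$.

**Step 2 (Probing):** Perturb one coordinate of $q^j$ at a time, staying in $Q$. The amplitude is the smaller of $a_j$ and half the shortest side of $Q$. Let $X_j\in\mathcal U$ be nearest to the matrix of measured difference quotients, or let $X_j=\hat X$ if $a_j=0$. Put $w^j=v^j-X_jq^j$. If $(X_j,w^j)$ is not strictly feasible, keep $q^j$ and $\theta_j$ and end the epoch.

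**Step 3 (Reweighting):** If the epoch is not flagged, put $\theta_{j+1}=\theta_j$. Otherwise minimize $\eta f+F$ over $\{q\in Q:X_jq+w^j\in V\}$. The optimality conditions give a probability vector $\pi_{j+1}$, supported on the clusters of largest cost, for which the minimizer satisfies (1) with $\theta_{j+1}=(X_j,G_{\pi_{j+1}})$.

**Step 4 (Calculating):** Let $q^{j+1}$ be the unique $q$ with $(q,X_jq+w^j)\in\mathcal T(\theta_{j+1})$.

The *plain variant* keeps $\theta_j=(\hat X,H)$ and never flags an epoch.

**Theorem 4.** *Under Assumption 1, MinMax-VC guarantees $2e(1+16\varepsilon n)$, and its plain variant guarantees $\cosh^2(\lfloor n/2\rfloor\varepsilon)$. Consequently, for $n\ge3$ and $0<\varepsilon\le1$,*
$$\rho^*(n,\varepsilon)=1+\Theta\big(\min\{\varepsilon^2n^2,\ \varepsilon n\}\big)$$
*with absolute constants.*

**Table I. Comparison with related results.**

| Result | Model knowledge | Statement on cost |
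|---|---|---|
| OptDist-VC [1] | Exact | Optimal |
| [5] | Crude model | Within 12% in one experiment |
| [6] | Inexact, strongly monotone loop | Distance bound for penalized limits |
| [8] | Unbiased estimates | Optimal almost surely |
| Theorem 2 | Error $\varepsilon$ per line | Worst fixed-point ratio $\cosh^2(\lfloor n/2\rfloor\varepsilon)$ |
| Theorems 3, 4 | Error $\varepsilon\le1$ per line | Best ratio $1+\Theta(\min\{\varepsilon^2n^2,\varepsilon n\})$ |

**Remark 1.** If the load were known to be constant from time zero, a controller could identify $X$ exactly. Convergent loads remove this possibility. Theorem 3 also applies, with constant loads only, to time-invariant controllers whose closed loop has a fixed point and whose guarantee holds from every initial state; see Appendix D. Randomized controllers are not covered.

## IV. Rationale Behind the Results

### A. Reactance errors act as cost weights

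A controller with wrong reactances solves the true problem with wrong weights on the costs. The first lemma bounds the total spread of these weights.

**Lemma 5.** *Let $X\in\mathcal U$, let $\lambda$ have at most $m$ nonzero entries, and put $R=e^{2\varepsilon\min\{m,\lfloor n/2\rfloor\}}$. There is $\lambda'$ with the same entrywise signs as $\lambda$ such that $(X\lambda')_i=k_i(\hat X\lambda)_i$ with $1\le k_i\le R$ for all $i$.*

The spread can be exponential, but it builds up slowly along the network.

**Lemma 6.** *Let $X,\tilde X$ have reactances with $|\ln(x_\ell/\tilde x_\ell)|\le\sigma$ for all $\ell$. For any $\delta,\lambda\in\mathbb R^n$ there are positive numbers $k_i,k_i'$ such that $k_a\le e^{4\sigma}k_b$ for all adjacent buses $a,b$, and*
$$\sum_ik_i(\tilde X\lambda)_i\,\delta_i\ \ge\ \sum_ik_i'\,\lambda_i(X\delta)_i.\tag{2}$$

This explains the design of MinMax-VC. Inside a cluster the weights vary by a bounded factor, so costs can safely be added. Between clusters the weights may differ enormously, so the controller minimizes essentially the largest cluster cost. Passing from the largest cost to the sum loses a factor $M$.

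### B. The targets are well defined

**Lemma 7.** *Let $(X,w)$ be strictly feasible. All sensitivity matrices below belong to the same tree.*

*(a) If $q\in Q$ and $v=Xq+w\in V$, then $(X',v-X'q)$ is strictly feasible for every $X'$.*

*(b) If $\theta_j\to\theta$ and points of $\mathcal T(\theta_j)$ converge to $(q,Xq+w)$, then this limit lies in $\mathcal T(\theta)$.*

*(c) For each $\theta=(\tilde X,G)$ there is exactly one $q$ with $(q,Xq+w)\in\mathcal T(\theta)$. It is continuous in $(\theta,X,w)$.*

The lemmas and Theorems 2(a), 3 and 4 are proved in the Appendix.

## V. Case Study: The Extremal Feeders

This section proves Theorem 2(b) and (c). Write $\langle a,b\rangle_H=a^THb$ and $\|a\|_H^2=\langle a,a\rangle_H$.

**Lemma 8.** *Let $S,T$ be sets of buses with $|T|=|S|+1$. Suppose the kernels of $X_{S,T}$ and $\hat X_{S,T}$ are spanned by nonparallel vectors $p$ and $\hat p$, extended by zero outside $T$. For any $H$ and $V$, there are $Q$ and a strictly feasible load for which OptDist-VC has a fixed point with binding set $S$ and*
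$$\frac{f(q)}{f(q^*)}\ \ge\ \frac{\|p\|_H^2\,\|\hat p\|_H^2}{\langle p,\hat p\rangle_H^2}.\tag{3}$$

*Proof.* Let $q$ be the component of $p$ that is $H$-orthogonal to $\hat p$. Then $(Hq)_T=-(\hat X\lambda)_T$ for some $\lambda$ supported on $S$. Put $\xi=-Hq-\hat X\lambda$.

Give the buses in $T$ the capacity interval $[-1,1]$. Give every other bus the interval $[-1,0]$ if $\xi_i\ge0$, and $[0,1]$ otherwise. For $i\in S$, let $v_i=\bar v_i$ if $\lambda_i>0$, and $v_i=\underline v_i$ otherwise. Put the remaining voltages at the centers of their ranges, and set $w=v-Xq$. If $p$ is scaled to be small, then (1) holds. The load is strictly feasible because $X_{S,T}$ has full row rank.

Let $q'$ be the component of $q$ that is $H$-orthogonal to $p$. Moving along $p$ leaves $v_S$ unchanged, so $q'$ is feasible at small scale. In the plane of $p$ and $\hat p$, the ratio $\|q'\|_H/\|q\|_H$ is the absolute cosine of the $H$-angle between $p$ and $\hat p$. This gives (3). ∎

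Suppose that $\kappa_i=p_i/\hat p_i$ is positive at two buses $a,b$. Take $h_i=1/(p_i\hat p_i)$ at these buses and let all other $h_i\to0$. The right side of (3) then tends to
$$\tfrac14(\kappa_a+\kappa_b)(\kappa_a^{-1}+\kappa_b^{-1})=\cosh^2\!\big(\tfrac12\ln(\kappa_b/\kappa_a)\big).\tag{4}$$

### A. Line feeder

Take $n=2m$, $S=\{2,4,\dots,2m\}$ and $T=\{1,3,\dots,2m-1\}\cup\{2m\}$. Let $x_\ell=e^{\varepsilon}\hat x_\ell$ on odd lines and $x_\ell=e^{-\varepsilon}\hat x_\ell$ on even lines.

The flows $J=Ap$ of a kernel vector satisfy $x_{2j-1}J_{2j-1}+x_{2j}J_{2j}=0$ and $J_{2j+1}=J_{2j}$. With $P_0=1$ and $P_j=\prod_{l\le j}x_{2l-1}/x_{2l}$, the kernel is therefore spanned by
$$p_{2j-1}=(-1)^{j-1}(P_{j-1}+P_j),\qquad p_{2m}=(-1)^mP_m.$$
The same formulas give $\hat p$, with $\hat P_j=e^{-2j\varepsilon}P_j$. Hence $\kappa_{2m}=e^{2m\varepsilon}$, while $\kappa_1\to1$ as $x_1/x_2\to0$. By (4), the ratio approaches $\cosh^2(m\varepsilon)$.

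For part (c), take $H=I$, with $x_\ell=e^{\varepsilon/2}$ on odd lines and $x_\ell=e^{-\varepsilon/2}$ on even lines. Then $P_j=e^{j\varepsilon}$ and $\hat P_j=e^{-j\varepsilon}$. With $g=2+2\cosh\varepsilon\ge4$,
$$p^T\hat p=gm+1\le g(m+\tfrac14),\qquad \|p\|\,\|\hat p\|\ge g\,\frac{\sinh m\varepsilon}{\sinh\varepsilon},$$
where the second bound uses only the odd buses. Now (3) proves (c).

### B. One bus at the opposite limit

Take a trunk $1,\dots,m+1$ with one leaf attached to each of the buses $2,\dots,m$, so that $n=2m$. Line $1$ and the laterals have $\hat x=s$ and $x=se^\varepsilon$. The other lines have $\hat x=1$ and $x=e^{-\varepsilon}$. Let $S$ consist of the lateral leaves and bus $m+1$, and let $T=S\cup\{1\}$.

For a kernel vector $p$, the profile $y=Xp$ vanishes on $S$ and is harmonic at $2,\dots,m$. It is thus determined by $y_1$. As $s\to0$, we have $y_j/y_{j-1}\sim se^{2\varepsilon}$ for $2\le j\le m$. It follows that
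$$p_{m+1}/p_1\sim-(se^{2\varepsilon})^m,\qquad \hat p_{m+1}/\hat p_1\sim-s^m.$$
So (4), applied to buses $1$ and $m+1$, again approaches $\cosh^2(m\varepsilon)$.

It remains to find the signs of $\lambda$. In the limit of costs used in (4), $u=\hat X\lambda$ vanishes at the lateral leaves, is harmonic at $1,\dots,m$, and is nonzero at $m+1$. By the maximum principle, $\lambda=\hat X^{-1}u$ has one strict sign at $m+1$ and the opposite strict sign at every lateral leaf. These signs persist for small positive costs. This completes (b).

### C. Errors of 20%

Multiplying all $\hat x_\ell$ by one constant only rescales $\lambda$ in (1). The range $\hat x_\ell/x_\ell\in[0.8,1.2]$ therefore corresponds to $\varepsilon=\frac12\ln1.5$, and Theorem 2 gives the following values.

| Binding voltage limits | Any number, one side | 2 | 5 | 10 | 27 |
|---|---|---|---|---|---|
| Worst cost ratio | $25/24$ | 1.17 | 2.43 | 14.9 | $1.4\times10^4$ |

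Pure undervoltage or pure overvoltage costs at most 4.2% extra on a network of any size. In contrast, part (c) gives a ratio above 450 on a nearly uniform 54-bus line with identical costs. These examples use specially chosen loads and capacities, and they are not meant to describe typical operation.

## VI. Conclusion

For linearized radial networks with separable quadratic costs, reactance errors can make the fixed point of OptDist-VC exponentially expensive. Among deterministic controllers that settle under convergent loads, this growth can be reduced to linear, and no further. MinMax-VC is built to attain that bound, and we make no claim about its speed. The loss term, the nonlinear power flow model and the convergence of OptDist-VC itself under inexact reactances are not treated here.

## Appendix

### A. Proof of Lemma 5 and Theorem 2(a)

*Minors.* We first show that every $s\times s$ minor of $X$ has the form
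$$\det X_{I,J}=\pm\sum_{B\in\mathcal B}\prod_{\ell\in B}x_\ell,\tag{5}$$
where the sign and the family $\mathcal B$ of $s$-element sets of lines do not depend on $x$.

By Jacobi's identity, $\det X_{I,J}$ is $\pm\prod_\ell x_\ell$ times the minor of the full Laplacian with rows $J\cup\{0\}$ and columns $I\cup\{0\}$ deleted. The all minors matrix tree theorem [9] expresses this minor, up to a fixed sign, as a sum over spanning forests. Each tree of such a forest contains exactly one vertex of $I\cup\{0\}$ and exactly one of $J\cup\{0\}$. A forest contributes the product of its weights $1/x_\ell$ times the sign of the bijection that it induces between these two sets.

Each forest omits $s$ lines. Its paths between matched vertices are vertex-disjoint. A line lies on one of these paths exactly when the subtree below it contains different numbers of vertices of $I$ and of $J$. The paths, and hence the bijection, are therefore the same for all forests. This proves (5).

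*Proof of Lemma 5.* A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign [10]. Apply this to $(\hat X\lambda,\lambda)$ in the subspace $\{(\hat X\mu,\mu):\mu\in\mathbb R^n\}$.

Let $(\hat X\mu,\mu)$ be one summand, and let $S$ be the support of $\mu$, of size $s\le m$. By minimality, there is a set $Z$ of $s-1$ zeros of $\hat X\mu$ for which $\hat X_{Z,S}$ has rank $s-1$. By Cramer's rule, up to a common factor, the entries of $\mu_S$ are the signed maximal minors of $\hat X_{Z,S}$, and $(\hat X\mu)_i$ is the determinant of $\hat X$ with rows $(i,Z)$ and columns $S$.

Define $\mu'$ by the same formula with $X$ in place of $\hat X$. By (5), $\mu'$ has the signs of $\mu$. Also by (5), $(X\mu')_i$ equals $(\hat X\mu)_i$ times a convex combination of numbers $\prod_{\ell\in B}x_\ell/\hat x_\ell$ with $|B|=s$. Two such sets have a symmetric difference of size at most $2\min\{s,n-s\}$, so any two of these numbers differ by a factor of at most $R$. Rescale $\mu'$ so that all the factors lie in $[1,R]$.

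Let $\lambda'$ be the sum of the vectors $\mu'$. The summands agree in sign in every coordinate, so $\lambda'$ has the stated properties. ∎

*Proof of Theorem 2(a).* Take $\xi,\lambda$ from (1) and $\lambda',k$ from Lemma 5. If $\lambda$ has only one sign, take instead $\lambda'=e^\varepsilon\lambda$ and $R=e^{2\varepsilon}$. This is valid because $0\le e^{-\varepsilon}\hat X\le X\le e^\varepsilon\hat X$ entrywise.

Since $\lambda'\in N_V(v)$, we have $(X\lambda')^T(q^*-q)\le0$. Moreover $(X\lambda')_i=-k_i(h_iq_i+\xi_i)$ and $\xi_i(q_i^*-q_i)\le0$. Hence
$$\sum_ik_ih_iq_i(q_i^*-q_i)\ge0.$$
Assume $q\ne0$ and put $s_r=\sum_ik_i^rh_iq_i^2$. The Cauchy–Schwarz inequality gives $s_1^2\le2s_2f(q^*)$. From $(k_i-1)(R-k_i)\ge0$ we get
$$(1+R)s_1\ge s_2+Rs_0\ge2\sqrt{Rs_0s_2}.$$
Thus $f(q)=s_0/2\le\frac{(1+R)^2}{4R}f(q^*)=\cosh^2(\frac12\ln R)f(q^*)$. ∎

### B. Proof of Lemma 6

Put $y=X\delta$ and $u=\tilde X\lambda$, with $y_0=u_0=0$. Let $t_i=e^{-\sigma}$ if $u_iy_i>0$, and $t_i=e^\sigma$ otherwise.

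Fix a line $\ell$ from a parent $a$ to its child $b$. Put $J=(A\delta)_\ell$, $K=(A\lambda)_\ell$ and $r=\tilde x_\ell/x_\ell$. Then $y_b-y_a=x_\ell J$ and $u_b-u_a=\tilde x_\ell K$. Hence $\Omega=u_iJ-ry_iK$ has the same value for $i=a$ and $i=b$. Define
$$\Omega_i=u_iJ-t_iy_iK=\Omega+(r-t_i)y_iK,\qquad i\in\{a,b\}.$$
We choose $k_b/k_a\in[e^{-4\sigma},e^{4\sigma}]$ so that
$$k_b\Omega_b\ge k_a\Omega_a.\tag{6}$$

Call an endpoint $i$ *growing* if $y_iJ$ and $u_iK$ are both positive, *shrinking* if both are negative, and *mixed* otherwise.

- At a mixed endpoint, $u_iJ$ and $-y_iK$ have a nonnegative product. Hence $\Omega_i=\vartheta_i\Omega$ for some $\vartheta_i$ between $1$ and $t_i/r$. In particular $\vartheta_i\in[e^{-2\sigma},e^{2\sigma}]$.
- At any other endpoint, put $\vartheta_i=1$. Since $(r-t_i)u_iy_i\ge0$, we have $\Omega_i\ge\Omega$ if $i$ is growing and $\Omega_i\le\Omega$ if $i$ is shrinking.

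Suppose that $a$ is growing or $b$ is shrinking. Then $y$ and $u$ keep their strict signs along the line, so $t_a=t_b$, and $JK$ has the sign of $u_ay_a$. Thus $\Omega_b-\Omega_a=(r-t_a)x_\ell JK\ge0$, and we take $k_b=k_a$.

In every other case $\Omega_a/\vartheta_a\le\Omega\le\Omega_b/\vartheta_b$, and we take $k_b=k_a\vartheta_a/\vartheta_b$.

Starting from $k_0=1$, these choices define $k$ on the whole tree. Sum (6) over all lines. Flow conservation at each bus gives $\sum_ik_i(u_i\delta_i-t_iy_i\lambda_i)\ge0$, which is (2) with $k_i'=k_it_i$. ∎

### C. Proof of Lemma 7

Lemma 6 applies to any two sensitivity matrices of the tree when $\sigma$ is large enough. It has the following consequence.

(∗) There are no $\tilde X$, $q\in Q$ and $\lambda\ne0$ such that $-\tilde X\lambda\in N_Q(q)$ and $v=Xq+w$ satisfies $v_i\ge\bar v_i$ wherever $\lambda_i>0$ and $v_i\le\underline v_i$ wherever $\lambda_i<0$.

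Indeed, let $\delta$ be $q$ minus a strictly feasible injection. The left side of (2) would be nonpositive and the right side positive.

*(a)* Otherwise a hyperplane with normal $\lambda\ne0$ separates $V$ from $v+X'(Q-q)$. Both sets contain $v$. With a suitable orientation, $\lambda\in N_V(v)$ and $-X'\lambda\in N_Q(q)$, contradicting (∗).

*(b)* If the multipliers $\lambda^j$ in (1) were unbounded, dividing by $\|\lambda^j\|$ and passing to a subsequence would contradict (∗). They are therefore bounded, and (1) passes to the limit.

*(c)* For $j\ge1$, let $\lambda^j(q)=j(v-\operatorname{proj}_Vv)$, where $v=Xq+w$. By Brouwer's theorem, the map
$$q\mapsto\operatorname{proj}_Q\big(q-Gq-\tilde X\lambda^j(q)\big)$$
has a fixed point $q^j$. The vectors $\lambda^j(q^j)$ are bounded by (∗), as in (b). Hence any limit point of $q^j$ is feasible and satisfies (1).

For uniqueness, let $\delta$ and $\lambda$ be the differences of the injections and of the multipliers of two solutions. Monotonicity of normal cones gives $(\tilde X\lambda)_i\delta_i\le-G_{ii}\delta_i^2$ and $\lambda_i(X\delta)_i\ge0$. Then (2) forces $\delta=0$. Continuity follows from (b), uniqueness, compactness of $Q$ and openness of strict feasibility. ∎

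### D. Proof of Theorem 3

Put $m=\lceil n/2\rceil\ge2$. Take a line feeder with $2m-1$ buses and all $\hat x_\ell=1$. Let $S$ be the set of odd buses and $Z$ the set of even buses.

*Moves that preserve the odd voltages.* For $X\in\mathcal U$, define $u(X)$ by
$$u_Z=0,\qquad u_1=1,\qquad u_{2j+1}=-u_{2j-1}\,x_{2j+1}/x_{2j}.$$
Then $X^{-1}u$ is supported on $S$. The matrix $X_{S,Z}$ is injective: if an injection on $Z$ leaves $v_S$ unchanged, the flows on lines $1,2,3,\dots$ vanish in turn. Its left kernel is therefore spanned by $(X^{-1}u)_S$. Consequently, every $\delta_S\perp u_S$ extends to a unique $\delta$ with $(X\delta)_S=0$. This extension is bounded uniformly over $\mathcal U$.

*The design.* Fix $\rho>\rho^*(n,\varepsilon)$ and $0<\tau\le1$, and measure voltages from their nominal value. Let $h_i=1$ on $S$ and $h_i=\tau$ on $Z$. The voltage range is $[-\tau,\tau]$ on $S$. All other voltage ranges and all capacity intervals are $[-\Lambda,\Lambda]$, with $\Lambda\ge1$. Below, implied constants depend only on $m$, $\varepsilon$ and $\rho$.

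Run a controller that guarantees $\rho$ on the network $\hat X$ with the constant load $-\hat Xe_1$. Let $(q(t),v(t))\to(q,v)$ be its trajectory. The unit vector $e_1$ is strictly feasible, so $\|q_S\|^2\le\rho$. Since $v_S=O(\tau)$, injectivity of $\hat X_{S,Z}$ gives $q=O(1)$. Also $u(\hat X)^T(q-e_1)=O(\tau)$, so $\|q_S\|$ stays away from zero as $\tau\to0$.

*Indistinguishable networks.* For any $X\in\mathcal U$, apply the load sequence $w(t)=v(t)-Xq(t)$, which converges. The controller receives the same measurements, so its injection again converges to $q$.

Take $\Lambda$ large, independently of $\tau$ and $X$. Then $q$ is interior to $Q$, so the limiting load is strictly feasible. By the first paragraph, there is also a feasible $q'=O(1)$ for which $q'_S$ is the orthogonal projection of $q_S$ onto $u_S(X)$. The guarantee $f(q)\le\rho f(q')$ gives
$$\cos^2\angle\big(q_S,u_S(X)\big)\ge1/\rho-O(\tau)\qquad\text{for all }X\in\mathcal U.$$
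In the setting of Remark 1 the same inequality holds, because a fixed point for the first network is also one for $(X,v-Xq)$.

Let $\tau\to0$ along a subsequence and remove the alternating signs. We obtain a unit vector $z\in\mathbb R^m$ such that
$$(z^Ty)^2\ge\|y\|^2/\rho\quad\text{whenever }y>0\text{ and }|\ln(y_{j+1}/y_j)|\le2\varepsilon\text{ for all }j.\tag{7}$$

*First bound.* Let $\varphi$ be the angle between the two vectors $y^\pm_j=e^{\pm2\varepsilon j}$. Applying (7) to both gives $2/\rho\le1+\cos\varphi$. Moreover,
$$\frac1{\cos\varphi}=\frac1m\sum_{j=1}^m\cosh\big(2\varepsilon(2j-m-1)\big)\ge1+\frac{2\varepsilon^2(m^2-1)}3\ge1+\frac{\varepsilon^2n^2}8.$$
Hence $\rho\ge1+\varepsilon^2n^2/(16+\varepsilon^2n^2)$.

*Second bound.* Sum (7) over the rows of the $m\times m$ matrix $E_{ij}=e^{-2\varepsilon|i-j|}$. This gives $\rho\ge\|E\|_F^2/\|E\|^2$. The row sums show that $\|E\|\le\coth\varepsilon$. Also,
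$$\|E\|_F^2\ge m+2\sum_{l\ge1}(m-l)e^{-4\varepsilon l}=m\coth2\varepsilon-\frac1{2\sinh^22\varepsilon}.$$
Using $\coth2\varepsilon\ge\frac12\coth\varepsilon$ and $\sinh2\varepsilon\ge2\tanh\varepsilon$, we get $\rho\ge\frac m2\tanh\varepsilon-\frac18$. ∎

### E. Proof of Theorem 4

Requirements 1 and 3 hold by construction. Let $q^\circ(\theta)$ be the injection given by Lemma 7(c) for the true pair $(X,w)$.

*Tracking.* We claim that $(X_j,w^j)$ is strictly feasible for all large $j$, and that
$$q^{j+1}-q^\circ(\theta_{j+1})\to0.\tag{8}$$
By compactness, it suffices to check this along subsequences on which the flag is constant and
$$q^j\to q,\quad\theta_j\to\theta,\quad\theta_{j+1}\to\theta',\quad X_j\to X',\quad a_j\to a.$$
Put $v=Xq+w$.

If $a>0$, the probes stay bounded away from zero while the variation of the load vanishes. Then $(X_j,w^j)\to(X,w)$, and the claim follows from Lemma 7(c).

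If $a=0$, Lemma 7(b) gives $(q,v)\in\mathcal T(\theta)$. In unflagged epochs $\theta'=\theta$. In flagged epochs $q=0$, which satisfies (1) with zero multipliers for every pair. In both cases $(q,v)\in\mathcal T(\theta')$, so $q=q^\circ(\theta')$. The estimates $(X_j,w^j)$ tend to $(X',v-X'q)$. This pair is strictly feasible by Lemma 7(a), and its unique target for $\theta'$ is again $q$. Lemma 7(c) gives $q^{j+1}\to q$, which proves the claim.

By (8), the distance in Step 1 tends to zero. The plain variant therefore converges to $q^\circ(\hat X,H)$ with vanishing probes, and Theorem 2(a) gives its guarantee.

*Settling.* If $q^*=0$, then $q^\circ(\theta)=0$ for all $\theta$. The set points and probes tend to zero, and we are done.

Otherwise $F$ is bounded away from zero on the feasible set, and hence on $q^j$ for large $j$. Suppose there are infinitely many flags, and let $j<j'$ be consecutive flagged epochs with $j$ large. Then $\theta_{j'}=\theta_{j+1}$. By uniqueness, $q^{j+1}$ is the minimizer found in Step 3, so $\sum_C\pi_{j+1,C}F_C(q^{j+1})=F(q^{j+1})$. By (8), $q^{j'}-q^{j+1}\to0$. Thus $q^{j'}$ is balanced when $j$ is large, a contradiction.

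Hence $\theta_j$ is eventually a constant $(\tilde X,G_\pi)$, and $a_j\to0$. The injection converges to $q=q^\circ(\tilde X,G_\pi)$, which is feasible and balanced for $\pi$. This gives Requirement 2.

*Cost.* Take $\xi,\lambda$ from (1), and apply Lemma 6 with $\sigma=2\varepsilon$ and $\delta=q-q^*$. We have $\lambda_i(X\delta)_i\ge0$ and $\xi_i\delta_i\ge0$. So (2) gives $\sum_ik_i(G_\pi q)_i(q_i^*-q_i)\ge0$. By convexity,
$$\sum_C(\eta+\pi_C)\sum_{i\in C}k_if_i(q_i^*)\ \ge\ \sum_C(\eta+\pi_C)\sum_{i\in C}k_if_i(q_i).$$

Normalize $\min_ik_i=1$. Then $k_i\le e^{8\varepsilon n}$, and $k$ varies by a factor of at most $e$ on each cluster. Put $W_C=(\eta+\pi_C)\min_{i\in C}k_i$ and $W=\sum_CW_C\ge1$. Since $q$ is balanced,
$$\sum_CW_C\big(F(q)-F_C(q)\big)\le e^{8\varepsilon n}(M+1)\eta F(q)=\tfrac12F(q).$$
It follows that
$$eWf(q^*)\ge\sum_CW_CF_C(q)\ge\big(W-\tfrac12\big)F(q)\ge\frac{W f(q)}{2M}.$$
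Thus $f(q)\le2eMf(q^*)\le2e(1+16\varepsilon n)f(q^*)$.

*The order of $\rho^*$.* The plain variant gives $\rho^*-1=O(\varepsilon^2n^2)$ for $\varepsilon n\le1$, and MinMax-VC gives $\rho^*=O(\varepsilon n)$ for $\varepsilon n\ge1$. The first bound of Theorem 3 matches these orders for $\varepsilon n\le12$. For $\varepsilon n\ge12$, its second bound and the inequality $\tanh\varepsilon\ge3\varepsilon/4$, valid for $\varepsilon\le1$, give $\rho^*-1\ge3\varepsilon n/32$. ∎
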